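\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tmat}{\mathcal{T}_{\mathrm{mat}}}
\newcommand{\br}{\underline{\mathrm{R}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Leverage Score Gradient Inversion:\\ A Short Proof and a Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Song, Xu and Yin state that the regularized leverage score gradient inversion problem can be solved from a good initial point in $\log(\|x_0-x^*\|_2/\epsilon)$ iterations, each costing $\nnz(A)+d^\omega$ up to logarithmic factors. We give a short deterministic argument that uses no sampling and no formula for any derivative. It proves the convergence claim in full.

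The running time needs a qualification. We prove the stated bound when derivative evaluations are not counted, as in the original analysis. We also prove it with every operation of every iteration counted, after a set-up whose cost is independent of $\epsilon$. We do not prove it with everything counted and no set-up. For randomized algebraic algorithms, we show that this last reading, with $\omega=2.373$, would force the exponent of matrix multiplication below $2.111$, contradicting the recently announced value $9/4$.
\end{abstract}

\section{Introduction}

The leverage score of a row of a matrix measures its influence on a least squares fit. When the rows are rescaled according to a parameter $x$, one can ask how much the scores reveal about $x$.

\begin{definition}[Leverage score]\label{def:score}
Let $A\in\R^{n\times d}$ have rank $d$ and rows $a_i^\top$, and let $b\in\R^n$. Put $s(x):=Ax-b$, and let $\mathcal D$ be the set of $x\in\R^d$ at which no $s_i(x)$ vanishes. On $\mathcal D$ define $A_x:=\diag(s(x))^{-1}A$ and
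\begin{align}\label{eq:score}
K(x):=A_x^\top A_x=\sum_{i=1}^n s_i(x)^{-2}a_ia_i^\top,
\qquad
\sigma_i(x):=s_i(x)^{-2}\,a_i^\top K(x)^{-1}a_i .
\end{align}
\end{definition}

Recovering $x$ from $\sigma(x)$ was proposed in \cite{lsw24}. Li, Song, Xu and Yin \cite{lsxy24} try to recover it from a gradient instead.

\begin{definition}[Leverage score gradient inversion problem \cite{lsxy24}]\label{def:problem}
Let $L_b(x):=\frac12\sum_i(\sigma_i(x)-b_i)^2$ and $g:=\nabla L_b$.\footnote{This is Definition A.6 of \cite{lsxy24}, on which its proofs are based. Its introduction has a separate target vector and does not square the norm. Our proof of Theorem~\ref{thm:main} works for any target. It also works for the unsquared norm, where that is nonzero, if one square root is allowed.} Given $c\in\R^d$ and $W=\diag(w)$ with $w\in\R^n$, minimize
\begin{align*}
L(x):=L_c(x)+\tfrac12\|WAx\|_2^2,
\qquad\text{where}\quad
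L_c(x):=\tfrac12\sum_{j=1}^d(g_j(x)-c_j)^2 .
\end{align*}
\end{definition}

Their main result \cite[Theorem 9.1]{lsxy24} starts from a good initialization point $x_0$ near the minimizer $x^*$. It asserts that, with probability $1-\delta$, a randomized algorithm comes within $\epsilon$ of $x^*$ in $\log(\|x_0-x^*\|_2/\epsilon)$ iterations, at a cost per iteration of
\begin{align}\label{eq:claim}
O\big((\nnz(A)+d^\omega)\poly\log(n/\delta)\big).
\end{align}
The argument expands the Hessian into more than eighty terms and bounds them. It then quotes a row sampling lemma and two lemmas on approximate Newton steps.

That argument has three gaps. First, its gradient formula (Lemma 4.2 there) is wrong. For $n=d=1$, $A=w=c=1$ and $b=-1$ we have $\sigma\equiv1$ and $L'(x)=x$, whereas the formula leads to $x+16/(1+x)^2$. So the printed algorithm has to be replaced. Second, the sampling lemma needs a diagonal weight matrix, and it is applied to a factorization $A^\top DA$ of the Hessian in which $D$ is not diagonal. Third, the time to compute $D$ and the gradient is never counted.

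Because of the third gap, we say exactly what is counted. Put
\begin{align*}
\tau_0:=\nnz(A)+d^\omega,
\qquad
\tau:=d^\omega+\min\Big\{\sum_{i=1}^n\nnz(a_i)^2,\ \Tmat(n,d,d)\Big\}\le d\,\tau_0 .
\end{align*}
Here $\tau$ is the cost of evaluating \eqref{eq:score} once.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
From a good initialization point, $\lceil\log(\|x_0-x^*\|_2/\epsilon)\rceil$ deterministic iterations reach a point within $\epsilon$ of $x^*$. Each of the following costs per iteration can be achieved:
\begin{itemize}
\item $O(d^\omega)$, not counting evaluations of the gradient and Hessian;
\item $O(\tau)$, counting everything, after a set-up of cost $O(d\tau)$;
\item $O(\nnz(A)+d^\omega)$, counting everything, after a set-up of cost $O(d\tau\log(2d))$.
\end{itemize}
\end{theorem}

This falls short of the strongest reading of \eqref{eq:claim}, in which everything is counted and there is no set-up. The next theorem shows the obstacle.

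\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]\label{thm:lower_informal}
If a randomized algebraic algorithm achieves \eqref{eq:claim} in that strongest reading, then the exact exponent $\omega_0$ of matrix multiplication satisfies $\omega_0\le 3\omega/(\omega+1)$.
\end{theorem}

For the value $\omega=2.373$ used in \cite{lsxy24}, this gives $\omega_0<2.111$. If it holds for every $\omega>\omega_0$, then $\omega_0=2$. The preprint \cite{ope26} announces that $\omega_0=9/4$; we know of it through \cite{lee26} and have not checked it. Granting that result, no such algorithm exists for any $\omega<3$. None of our theorems depends on it.

We know of no argument for the main theorem other than that of \cite{lsxy24}. Ours has two steps. A program that evaluates $L_b$ can be differentiated mechanically, which replaces all of the derivative formulas. The Hessian at $x_0$ is accurate enough for every later step, which replaces the sampling.

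\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} proves two standard facts. Section~\ref{sec:grad} computes the derivatives. Section~\ref{sec:regular} gives conditions on the data under which the Hessian is positive definite and Lipschitz. Section~\ref{sec:newton} analyzes one step, Section~\ref{sec:main} proves the main result, and Section~\ref{sec:conclusion} concludes. The main proof uses only Sections~\ref{sec:prelim}, \ref{sec:grad}, \ref{sec:newton} and~\ref{sec:main}. Appendix~\ref{sec:lower} proves the lower bound.

\paragraph{Notation.}
We write $\|\cdot\|$ for the operator norm, $H:=\nabla^2L$ for the Hessian, $D^kF$ for the $k$-th derivative of $F$ as a multilinear form, and $\nnz$ for the number of nonzero entries. Time is the number of exact arithmetic operations. We let $\omega\in[2,3]$ be any constant such that $d\times d$ matrices can be multiplied in time $O(d^\omega)$, and $\omega_0$ is the infimum of such constants. The time $\Tmat(n,d,d)=O(nd^{\omega-1})$ covers both an $n\times d$ by $d\times d$ product and a $d\times n$ by $n\times d$ product. A zero row of $A$ only adds a constant to $L_b$, so we discard such rows and assume $n\le\nnz(A)$. Logarithms are natural unless a base is shown.

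\section{Related Work}\label{sec:related}

\paragraph{Leverage score.}
Constant-factor estimates of all scores can be found quickly by sketching \cite{dmmw12,cw13}. High accuracy is harder. Musco, Netrapalli, Sidford, Ubaru and Woodruff \cite{mns18} reduce triangle detection to the accurate computation of effective resistances and of traces of inverses. Their reduction is the model for our use of the cubic term of such a trace. For the inversion of the scores themselves, \cite{lsw24} studies gradient descent and Newton's method through explicit derivative formulas.

\paragraph{Second order method.}
The convergence analysis in \cite{lsxy24} is taken from \cite{lsz23}. We use the classical chord method, which keeps the first Hessian throughout, and Lemma~\ref{lem:step} is its textbook estimate \cite[Chapter 5]{kel95}. Shamanskii \cite{sha67} refreshes the Hessian periodically. Doikov, Chayti and Jaggi \cite{dcj23} develop that idea, and also observe that automatic differentiation gives a Hessian for the price of $d$ gradients. We claim no novelty for these tools, only for the observation that they suffice here.

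\paragraph{Algebraic complexity.}
Reverse differentiation is due to Linnainmaa \cite{lin76} and Baur and Strassen \cite{bs83}. Lemma~\ref{lem:test} adapts the perturbation argument of B\"urgisser \cite[Corollary 1.5 and Proposition 3.4]{bur04}, who also credits unpublished work of Lickteig. B\"urgisser treats exact tests for the graph of a polynomial; we add a compactness step to handle approximate tests. Lower bounds for randomized and for approximate computation trees appear earlier in \cite{bkl93} and \cite{cg99}.

\section{Preliminary}\label{sec:prelim}

A \emph{program} of length $m$ has inputs $v_1,\dots,v_d$ and $m$ instructions $v_k=v_i\diamond v_j$ with $i,j<k$ and $\diamond\in\{+,-,\times,\div\}$. An operand may also be a constant. The program is defined wherever it does not divide by zero.

\begin{fact}[\cite{str69}]\label{fac:inverse}
A program of length $O(d^\omega)$ inverts every positive definite $d\times d$ matrix.
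\end{fact}
\begin{proof}
Recursively invert the leading half-size block and its Schur complement, both of which are positive definite. The block inversion formula needs $O(1)$ further products and sums.
\end{proof}

\begin{fact}[\cite{lin76,bs83}]\label{fac:reverse}
A program of length $m$ for a scalar function $F$ yields a program of length $O(m+d)$ for $\nabla F$. It is defined wherever the first one is, and it has no divisions if the first has none.
\end{fact}
\begin{proof}
Run the program. Set $\bar v=1$ for the output and $\bar v=0$ for all other variables. Then visit the instructions backwards. At $v_k=v_i\diamond v_j$, add $\bar v_k\,\partial v_k/\partial v_i$ to $\bar v_i$ and $\bar v_k\,\partial v_k/\partial v_j$ to $\bar v_j$. By the chain rule and induction, $\bar v_1,\dots,\bar v_{k-1}$ are now the partial derivatives of the output as a function of $v_1,\dots,v_{k-1}$. Each visit costs $O(1)$, because the local derivatives are among $\pm1$, $v_i$, $v_j$, $1/v_j$ and $-v_k/v_j$.
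\end{proof}

\section{Gradient and Hessian Computation}\label{sec:grad}

\begin{lemma}\label{lem:cost}
For $x\in\mathcal D$, we can compute $\nabla L(x)$ in time $O(\tau)$ and $H(x)$ in time $O(d\tau)$.
\end{lemma}
\begin{proof}
In \eqref{eq:score}, each $a_ia_i^\top$ and each $a_i^\top K^{-1}a_i$ takes $O(\nnz(a_i)^2)$ operations. Alternatively, all rows can be handled at once by the products $A_x^\top A_x$ and $A_xK^{-1}$. With Fact~\ref{fac:inverse}, this gives a program of length $O(\tau)$ for $L_b$, defined on $\mathcal D$.

Fact~\ref{fac:reverse} turns it into a program of length $O(\tau)$ for $g$, and hence for $L$. A second application gives one for $\nabla L$. A third, to each of the $d$ entries of $\nabla L$, gives the rows of $H$.
\end{proof}

\section{Hessian is Positive Definite and Lipschitz}\label{sec:regular}

These two properties are hypotheses of the main theorem, so its proof does not need this section. However, \cite{lsxy24} also sets out to derive them from bounds on the data. We do so too, with different constants, using Cauchy's estimate.

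\begin{lemma}\label{lem:regular}
Let $\|b\|_2,\|c\|_2\le1$ and $R\ge1$. Suppose $\|A_x\|\le R$ on a convex set $\mathcal B\subseteq\mathcal D$, and put $\kappa:=3\cdot10^6d^2R^4$. Then the following hold on $\mathcal B$.
\begin{itemize}
\item Part 1. $\|\nabla^2L_c\|\le\kappa$. Hence $H\succeq lI$ if $w_i^2\ge(\kappa+l)/\sigma_{\min}(A)^2$ for all $i$, where $l>0$.
\item Part 2. $H$ is $(3\cdot10^8d^2R^5)$-Lipschitz.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose $F$ is holomorphic with $|F|\le C$ on a closed complex ball of radius $r$ about $p$. Cauchy's formula for $F(p+\sum_jt_jv_j)$ on the circles $|t_j|=r/k$ gives, for unit vectors $v_j\in\C^d$,
\begin{align}\label{eq:cauchy}
|D^kF(p)[v_1,\dots,v_k]|\le C(k/r)^k .
\end{align}

Fix $x\in\mathcal B$. The matrix $U:=A_xK(x)^{-1/2}$ has orthonormal columns; call its rows $u_i^\top$. For $h\in\C^d$ with $\|h\|_2\le1/(6R)$, put $E:=(I+\diag(A_xh))^{-2}$. Then $\|E-I\|\le(6/5)^2-1<1/2$, so $\|(U^\top EU)^{-1}\|\le2$. Thus the rational function
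\begin{align*}
\sigma_i(x+h)=E_{ii}\,u_i^\top(U^\top EU)^{-1}u_i
\end{align*}
is holomorphic on this ball, with modulus at most $3\|u_i\|_2^2$. Since $\sum_i\|u_i\|_2^4\le d$, we get $|L_b|\le\frac12(3\sqrt d+1)^2\le8d$ there.

On the concentric ball of radius $1/(12R)$, Eq.~\eqref{eq:cauchy} with $k=1$ gives $\|g\|_2\le96dR$, so $|L_c|\le5000d^2R^2$. Now \eqref{eq:cauchy} with $k=2,3$ gives $\|D^2L_c(x)\|\le\kappa$ and $\|D^3L_c(x)\|\le3\cdot10^8d^2R^5$. Both parts follow from $H=\nabla^2L_c+A^\top W^2A$.
\end{proof}

\section{Approximate Newton Method}\label{sec:newton}

\begin{definition}[$(l,M)$-good initialization point]\label{def:good}
Let $l,M>0$, and let $x^*$ satisfy $\nabla L(x^*)=0$ and $H(x^*)\succeq lI$. Put $r_0:=\|x_0-x^*\|_2$, and let $\mathcal B$ be the closed ball of radius $r_0$ about $x^*$. We call $x_0$ $(l,M)$-good if $\mathcal B\subseteq\mathcal D$, the Hessian is $M$-Lipschitz on $\mathcal B$, and $Mr_0\le0.1\,l$.
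\end{definition}

These are the conditions of \cite[Definitions 8.1 and 8.2]{lsxy24}, together with that paper's standing assumption that $s(x)$ has no zero entry. We require them only on $\mathcal B$. Write $\rho(x):=\|x-x^*\|_2/r_0$ for the relative error.

\begin{lemma}[One step]\label{lem:step}
Let $x_0\ne x^*$ be $(l,M)$-good, and let $\rho(x)\le\rho(z)\le1$. Then $H(z)$ is positive definite, and $x^+:=x-H(z)^{-1}\nabla L(x)$ satisfies $\rho(x^+)\le\rho(z)\rho(x)/4$.
\end{lemma}
\begin{proof}
We have $Q:=H(z)\succeq(l-Mr_0)I\succeq0.9\,lI$. Since $\nabla L(x^*)=0$,
\begin{align}\label{eq:step}
x^+-x^*=Q^{-1}\Big(\int_0^1\big[Q-H(x^*+\theta(x-x^*))\big]\,\mathrm d\theta\Big)(x-x^*).
\end{align}
The segment from $x^*$ to $x$ lies in $\mathcal B$ and within $2r_0\rho(z)$ of $z$. So the integrand has norm at most $2Mr_0\rho(z)\le0.2\,l\rho(z)$, and $0.2/0.9<1/4$.
\end{proof}

\section{Main Result}\label{sec:main}

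\begin{algorithm}[!ht]
\caption{The chord method for gradient inversion.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Invert}{$A,b,c,w,x_0,T$}
\State $P\gets H(x_0)^{-1}$ \Comment{Set-up: Lemma~\ref{lem:cost} and Fact~\ref{fac:inverse}}
\For{$t=0,\dots,T-1$}
\State $x_{t+1}\gets x_t-P\,\nabla L(x_t)$ \Comment{Lemma~\ref{lem:cost}}
\EndFor
\State \Return $x_T$
\EndProcedure
\end{algorithmic}
\end{algorithm}

If $r_0\le\epsilon$ we simply return $x_0$, so assume otherwise.

\begin{theorem}[Main result]\label{thm:main}
Let $L$ be as in Definition~\ref{def:problem}, let $x_0$ be $(l,M)$-good, let $0<\epsilon<r_0$, and put $T:=\lceil\log(r_0/\epsilon)\rceil$. Then Algorithm~\ref{alg:main}, which is deterministic, returns $x_T$ with $\|x_T-x^*\|_2\le\epsilon$. Moreover:
\begin{itemize}
\item Part 1. Apart from evaluating $\nabla L$ and $H$, it takes time $O(d^\omega)$ per iteration, set-up included.
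\item Part 2. Counting everything, it takes time $O(\tau)$ per iteration, after a set-up of time $O(d\tau)$.
\item Part 3. A variant has the same guarantee and, counting everything, takes time $O(\nnz(A)+d^\omega)$ per iteration, after a set-up of time $O(d\tau\log(2d))$.
\end{itemize}
\end{theorem}
\begin{proof}
{\bf Proof of convergence.}
By induction, Lemma~\ref{lem:step} with $z=x_0$ gives $\rho(x_t)\le4^{-t}$. Hence $\|x_T-x^*\|_2\le4^{-T}r_0\le\epsilon$.

{\bf Proof of Parts 1 and 2.}
The set-up is one Hessian and one inversion. An iteration is one gradient and $O(d^2)$ further operations. Apply Fact~\ref{fac:inverse} and Lemma~\ref{lem:cost}.

{\bf Proof of Part 3.}
Let $z_0=x_0$ and $z_{k+1}=z_k-H(z_k)^{-1}\nabla L(z_k)$. Lemma~\ref{lem:step} with $x=z=z_k$ gives $\rho(z_k)\le4^{1-2^k}$ by induction. One such step costs $O(d\tau)=O(d^2\tau_0)$. Take the first $k_0:=\lceil2\log_2d\rceil$ steps as the set-up. Spread each later step over $d^2$ iterations of cost $O(\tau_0)$, and let $x_t$ be the last point completed. Then $x_t=z_{k_0+j}$ with $j=\lfloor t/d^2\rfloor$, and $2^{k_0+j}\ge d^2(j+1)\ge t+1$. So again $\rho(x_t)\le4^{-t}$.
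\end{proof}

Part 3 is only a rescheduling of Newton's method, and for $T<d^2$ its set-up already reaches the required accuracy. Part 2 is the more informative bound.

\begin{remark}[Large weights]
Suppose Lemma~\ref{lem:regular} applies to the ball $\mathcal B$, and $w_i^2\ge4\kappa/\sigma_{\min}(A)^2$ for all $i$. Then $Q:=A^\top W^2A$ satisfies $Q\succeq4\kappa I$ and $\|Q-H\|\le\kappa$ on $\mathcal B$. By \eqref{eq:step}, using this $Q$ in place of $H(x_0)$ still gives $\rho(x_t)\le4^{-t}$. The set-up now costs $O(\tau)$ and can be merged into the first iteration. If also the rows of $A$ have $\poly\log n$ nonzeros each, or $n\le d\poly\log n$, then \eqref{eq:claim} holds in its strongest reading.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Local convergence for leverage score gradient inversion follows from the chain rule and one integral identity. The expensive part of the problem is the rectangular matrix product inside the leverage scores, and Theorem~\ref{thm:lower} shows that algebraic algorithms cannot avoid it. We do not know whether the set-up cost $O(d\tau)$ can be lowered to $O(\tau)$ without an assumption on the weights.

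\appendix

\section{Lower Bound}\label{sec:lower}

\paragraph{Roadmap.}
Section~\ref{sub:statement} states the bound. Section~\ref{sub:test} shows that a function whose graph can be located cheaply has a third derivative of low border rank. Section~\ref{sub:instances} defines the instances, and Section~\ref{sub:proof} completes the proof.

\subsection{Model and Statement}\label{sub:statement}

An \emph{algebraic algorithm} uses $+,-,\times,\div$, real constants, random numbers, and branching on signs. Rounding and square roots are not included. Fixing the input size and the random numbers gives a computation tree, whose depth is the cost.

A real tensor of order three has \emph{border rank} $\br\le r$ if it is a limit of sums of $r$ rank-one tensors. Border rank is subadditive, and bounds on it survive limits and restriction to subspaces. We write $\langle m,k,k\rangle$ for the matrix multiplication tensor $\tr(X_1ZX_2^\top)$, where $X_1,X_2\in\R^{m\times k}$ and $Z\in\R^{k\times k}$.

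\begin{fact}[Bini \cite{bin80}; see {\cite[Chapters 15 and 20]{bcs97}}]\label{fac:bini}
$(mk^2)^{\omega_0/3}\le\br(\langle m,k,k\rangle)$.
\end{fact}

\begin{theorem}[Formal version of Theorem~\ref{thm:lower_informal}]\label{thm:lower}
Let $k,m\ge1$, $d=2k+1$, $n=4k+2m+1$ and $S\ge nd$. Consider the $n\times d$ instances $(A,b,c,w,x_0,\epsilon,l,M)$ such that
\begin{itemize}
\item $L$ extends smoothly to $\R^d$, and on all of $\R^d$ its Hessian is $M$-Lipschitz and at least $lI$;
\item $x_0$ is $(l,M)$-good, $\epsilon<0.1$, and $T=\lceil\log(r_0/\epsilon)\rceil=1$.
\end{itemize}
Suppose that on each of them an algebraic algorithm of total cost at most $S$ returns a point within $\epsilon$ of $x^*$, with probability at least $0.95$. Then $\br(\langle m,k,k\rangle)=O(S)$.

In particular, if total cost \eqref{eq:claim} suffices for all sizes when $\delta=0.05$, then $\omega_0\le3\omega/(\omega+1)$.
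\end{theorem}

\subsection{From Sign Tests to Border Rank}\label{sub:test}

\begin{lemma}\label{lem:test}
Let $f:\R^p\to\R$ be analytic and let $S\ge p$. Suppose that for every $\eta>0$ some tree of depth at most $S$ accepts $(u,f(u)+\eta)$ and rejects $(u,f(u)-\eta)$, for all $u$ in a subset of $[0,1]^p$ of measure at least $1/2$. Then $\br(D^3f(u))=O(S)$ for all $u\in\R^p$, with an absolute implied constant.
\end{lemma}
\begin{proof}
{\bf Step 1: a polynomial that vanishes on the graph.}
Carry numerators and denominators separately. Each test then reads the sign of a polynomial in the input $(u,\xi)$. This polynomial has a division-free program of length $O(S)$, and so has degree at most $2^{O(S)}$.

The runs on the two inputs $(u,f(u)\pm\eta)$ must separate at one of at most $3^S$ tests. So some test polynomial $h_\eta$ has different signs at these two inputs for all $u$ in a set $E_\eta\subseteq[0,1]^p$ of measure at least $3^{-S}/2$. Thus $h_\eta\neq0$, and for $u\in E_\eta$ the polynomial $h_\eta(u,\cdot)$ has a root within $\eta$ of $f(u)$.

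Scale each $h_\eta$ so that its coefficient vector has norm one. By compactness, $h_\eta\to h\ne0$ along a sequence $\eta\to0$. The points $u$ lying in infinitely many of the corresponding sets $E_\eta$ have measure at least $3^{-S}/2$, and they satisfy $h(u,f(u))=0$. By analyticity, $h(u,f(u))=0$ for all $u$.

{\bf Step 2: approximation by level sets.}
Expanding in powers of $\xi-f(u)$ gives $h=(\xi-f(u))^\nu q(u,\xi)$, where $\nu\ge1$, $q$ is analytic, and $q(u,f(u))\not\equiv0$. The points $u_0$ with $q(u_0,f(u_0))\ne0$ are dense, so it suffices to treat them. Near $(u_0,f(u_0))$ we have
\begin{align*}
h=\pm\psi^\nu,\qquad \psi:=(\xi-f(u))\,|q|^{1/\nu},\qquad \partial_\xi\psi\ne0 .
\end{align*}

For a smooth $F$ and a point $P=(u_0,\xi_0)$ with $\partial_\xi F(P)\ne0$, the level set of $F$ through $P$ is locally the graph of a function $\phi(u)$. Put $\Theta(F,P):=D^3\phi(u_0)$. By implicit differentiation, this is a continuous function of the first three derivatives of $F$ at $P$.

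Let $P_\mu:=(u_0,f(u_0)+\mu)$. For small $\mu>0$ we have $\partial_\xi h(P_\mu)\neq0$, and the level sets of $h$ and $\psi$ through $P_\mu$ agree locally. Therefore
\begin{align*}
D^3f(u_0)=\Theta(\psi,P_0)=\lim_{\mu\downarrow0}\Theta(h,P_\mu)=\lim_{\mu\downarrow0}\lim_{\eta\to0}\Theta(h_\eta,P_\mu).
\end{align*}
It remains to show that $\Theta(F,P)$ has rank $O(S)$ whenever $F$ has a division-free program of length $O(S)$.

{\bf Step 3: the rank bound.}
Run the chord method in the variable $\xi$:
\begin{align*}
\phi_0(u):=\xi_0,\qquad \phi_{j+1}(u):=\phi_j(u)-\frac{F(u,\phi_j(u))-F(P)}{\partial_\xi F(P)} .
\end{align*}
The error $\phi_0-\phi$ is $O(\|u-u_0\|_2)$. By the mean value theorem, each step multiplies the error by $O(\|u-u_0\|_2)$. Hence $D^3\phi(u_0)=D^3\phi_3(u_0)$.

The denominator above is a constant, so $\phi_3$ has a division-free program of length $O(S)$. By Fact~\ref{fac:reverse}, so does $\nabla\phi_3$. The product rule reads
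\begin{align*}
\nabla^2(\alpha\beta)=\alpha\nabla^2\beta+\beta\nabla^2\alpha+\nabla\alpha\nabla\beta^\top+\nabla\beta\nabla\alpha^\top .
\end{align*}
So the Hessians at $u_0$ of all values in the latter program lie in the span of $O(S)$ rank-one matrices, two for each multiplication. The Hessians of its outputs are the slices of $D^3\phi_3(u_0)$, and so this tensor has rank $O(S)$.
\end{proof}

\subsection{The Instances}\label{sub:instances}

Fix $c$, and fix $b$ with no zero entry. For $U\in\R^{(n-d)\times d}$ put
\begin{align*}
V:=\begin{pmatrix}I_d\\U\end{pmatrix},\qquad A:=-\diag(b)V,\qquad \ell(x):=\mathbf 1+Vx .
\end{align*}
Then $A_x=\diag(\ell(x))^{-1}V$, so $\sigma(x)$ does not depend on $b$. Since $K(0)=I+U^\top U$ is always invertible, the function $f_{b,c}(U):=-\partial_1L_c(0)$ is analytic for all $U$. Here $\partial_1$ differentiates in the first coordinate of $x$.

\begin{lemma}\label{lem:generic}
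For almost every $U$, the function $L_c$ extends smoothly to $\R^d$, and each of its derivatives is bounded.
\end{lemma}
\begin{proof}
For almost every $U$, all maximal minors of $V$ and of $(\mathbf 1\ V)$ are nonzero, since each is a nonzero polynomial in $U$. Then no $d+1$ of the affine functions $\ell_i$ have a common zero. An affine subspace that misses the origin has positive distance from it. So there is $\gamma>0$ such that, at every $x$, at most $d$ of the numbers $|\ell_i(x)|$ are below $\gamma$.

Fix $\bar x\in\R^d$, and let $B$ index the $d$ smallest of the $|\ell_i(\bar x)|$. Let $V_B$ consist of those rows of $V$. On the dense set $\mathcal D$, the matrix $Y:=A_xV_B^{-1}\diag(\ell_B(x))$ has the same column space as $A_x$, so $\sigma$ is the diagonal of $Y(Y^\top Y)^{-1}Y^\top$. The rows of $Y$ in $B$ form the identity, so $Y^\top Y\succeq I$. Its other entries are $(VV_B^{-1})_{ij}\,\ell_j/\ell_i$, with $i\notin B$ and $j\in B$.

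Every derivative of $\ell_j/\ell_i$ is a polynomial in $\ell_j/\ell_i$ and $1/\ell_i$. At $\bar x$ these two have modulus at most $1$ and $1/\gamma$. Thus $\sigma$ extends smoothly near $\bar x$. There are finitely many choices of $B$, so each derivative of $\sigma$ at $\bar x$ has a bound independent of $\bar x$. Finally, $L_c$ is a polynomial in $\sigma$ and its first derivatives.
\end{proof}

\subsection{Proof of the Lower Bound}\label{sub:proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\bf Step 1: the algorithm gives a sign test for $f:=f_{b,c}$.}
Fix $\eta>0$. For a large $\lambda$, choose $w$ so that $(w_ib_i)^2$ equals $\lambda^2$ for $i=1$, equals $\lambda^3$ for $2\le i\le d$, and equals $\lambda$ for $i>d$. Then
\begin{align*}
Q:=A^\top W^2A=\diag(\lambda^2,\lambda^3,\dots,\lambda^3)+\lambda U^\top U
\end{align*}
satisfies $Q\succeq\lambda^2I$, and $\lambda^2Q^{-1}\to e_1e_1^\top$ as $\lambda\to\infty$.

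Let $U$ be as in Lemma~\ref{lem:generic}. For large $\lambda$, the Hessian $H=Q+\nabla^2L_c$ is $\lambda$-Lipschitz and at least $I$ on all of $\R^d$. The unique minimizer satisfies $x^*=-Q^{-1}\nabla L_c(x^*)$. As $\nabla L_c$ is bounded, $x^*\to0$, and therefore $\lambda^2x^*\to f(U)e_1$.

On input $(U,\xi)$, form $A$ and run the algorithm with
\begin{align*}
x_0=\lambda^{-2}\xi e_1,\qquad \epsilon=\eta/(2\lambda^2),\qquad l=1,\qquad M=\lambda .
\end{align*}
Accept exactly when the output $\widetilde x$ satisfies $\lambda^2e_1^\top\widetilde x<\xi$. This costs $O(S)$.

If $\xi=f(U)\pm\eta$, then $r_0/\epsilon\to2$, $Mr_0\to0$, and the ball $\mathcal B$ shrinks to $0\in\mathcal D$. So for large $\lambda$ both instances satisfy the hypotheses of the theorem. A correct output has $|\lambda^2e_1^\top\widetilde x-f(U)|\le\eta/2+o(1)<\eta$, so it accepts the plus sign and rejects the minus sign.

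Choose one $\lambda$ that is large enough for a set of $U\in[0,1]^{(n-d)\times d}$ of measure at least $0.9$. For each such $U$, the two runs, sharing their random numbers, are both correct with probability at least $0.9$. By averaging, some fixed choice of the random numbers works on a set of measure at least $0.81$. Lemma~\ref{lem:test} now gives $\br(D^3f_{b,c}(U))=O(S)$ for all $U$.

{\bf Step 2: isolating a sum of scores.}
Since $\nabla L_c=\nabla^2L_b\,(g-c)$, we have $f_{b,e_1}-f_{b,0}=\partial_1^2L_b(0)$. Take $b=\mathbf 1$ and $b'=b+e_2+\dots+e_d$. Then $L_b-L_{b'}$ equals $\sum_{i=2}^d\sigma_i$ plus a constant. Hence
\begin{align*}
F(U):=\sum_{i=2}^d\partial_1^2\sigma_i(0)=f_{b,e_1}-f_{b,0}-f_{b',e_1}+f_{b',0}
\end{align*}
also satisfies $\br(D^3F(U))=O(S)$ for all $U$.

{\bf Step 3: finding matrix multiplication.}
Restrict $F$ to the affine family
\begin{align*}
U=\begin{pmatrix}0&I+Z\\ \mathbf 1&X\\ \mathbf 1&-X\end{pmatrix},\qquad Z\in\R^{2k\times2k},\quad X\in\R^{m\times2k}.
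\end{align*}
The opposite signs make $K(te_1)$ block diagonal. Its lower $2k\times2k$ block is $2I+E$, where
\begin{align*}
E=Z+Z^\top+Z^\top Z+2(1+t)^{-2}X^\top X .
\end{align*}
Therefore, for small $t$, $X$ and $Z$,
\begin{align*}
\sum_{i=2}^d\sigma_i(te_1)=\tr\big((2I+E)^{-1}\big)=\tr\big(\tfrac12I-\tfrac14E+\tfrac18E^2-\cdots\big).
\end{align*}
Among the terms of degree three in $(X,Z)$, those that depend on $t$ come from $\frac18\tr(E^2)$ and add up to $(1+t)^{-2}\tr(XZX^\top)$. So the cubic part of $F$ at $X=0$, $Z=0$ is $6\tr(XZX^\top)$.

Split $X=(X_1\ X_2)$ into halves, and let $Z_{12}$ be the upper right $k\times k$ block of $Z$. Restrict the three arguments of $D^3F$ to the directions $X_1$, $Z_{12}$ and $X_2$. What remains is $6\tr(X_1Z_{12}X_2^\top)$. Thus $\br(\langle m,k,k\rangle)=O(S)$.

For the last claim take $m=\lceil k^{\omega-1}\rceil$. Then $\nnz(A)\le nd=O(k^\omega)$, so \eqref{eq:claim} allows $S=k^{\omega+o(1)}$. Fact~\ref{fac:bini} gives $(\omega+1)\omega_0/3\le\omega$.
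\end{proof}

\end{document}
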